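# The Exact Price of Constraint Violation in Dual Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planning in a large Markov decision process (MDP) by searching the span of $d$ features for a nearly stationary distribution. Guarantees for this method charge each comparator for its negative mass $V_1$ and its stationarity residual $V_2$. We determine the smallest possible linear charge. Suppose that any two rows of the transition matrix are within total variation distance $\gamma<1$. Then a stochastic subgradient method has excess loss at most $\frac{1+\gamma}{1-\gamma}V_1+\frac{1}{1-\gamma}V_2+\epsilon$. We prove two matching lower bounds. First, for every rational $\gamma$, no polynomial-time algorithm that returns a policy in the class can improve either coefficient, unless NP = RP. Second, when $d$ and $1/(1-\gamma)$ are large, reducing the charge by any fixed percentage takes $2^{\Omega(\min\{d,(1-\gamma)^{-1/2}\})}$ queries to losses and transition rows. The second bound is unconditional. It applies to planners that may leave the class and make queries while acting, and it holds at every violation level at which the charge is at most one.

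## 1 Introduction

We study the dual approach to approximate linear programming (ALP) for average loss MDPs. Abbasi-Yadkori, Bartlett and Malek (2014) showed that, under mixing and sampling conditions, one can compete with a low-dimensional family of policies at a cost independent of the number of states. A comparator need not be feasible for the dual linear program. Instead, their bound adds a multiple of the comparator's constraint violation to its loss.

Features chosen by hand will seldom span a good, exactly stationary distribution, so this multiple determines how useful the guarantee is. It arises from replacing the loss of a policy by a convex surrogate. One might therefore hope to reduce it with a stronger relaxation, with policy search, or with lookahead.

This paper finds the optimal multiple, including its constant factor. A convex penalty with the right weights attains it, and our lower bounds show that efficient algorithms cannot do better in the worst case.

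### 1.1 Notation

An MDP has $X$ states, $A$ actions, a loss vector $\ell\in[0,1]^{XA}$ and a transition matrix $P\in\mathbb R^{XA\times X}$. The matrix $B$ has entries $B_{(x,a),x'}=\mathbb I\{x=x'\}$. A policy $\pi$ induces a kernel $P^\pi$ and a loss $\ell^\pi$ on states. We write $[v]_+=\max(v,0)$, $[v]_-=\min(v,0)$, $\mathrm{sp}(h)=\max h-\min h$ and $[k]=\{1,\dots,k\}$. A norm without a subscript is Euclidean.

### 1.2 The Dual Approximate Linear Program

The dual linear program minimizes $\ell^\top\mu$ over probability vectors $\mu$ with $(P-B)^\top\mu=0$. Let $\Phi\in\mathbb R^{XA\times d}$ be a feature matrix, and let $\mu_0$ be zero or a known stationary distribution. Define

$$u_\theta=\mu_0+\Phi\theta,\qquad \Theta=\{\theta:\mathbf 1^\top u_\theta=1,\ \|\theta\|\le S\},\qquad \pi_\theta(a|x)\propto[u_\theta(x,a)]_+ .$$

We assume that $\Theta$ is nonempty. The policy is uniform at states with no positive entry. Let $\mu_\theta$ be the stationary distribution of $\pi_\theta$, and let $J(\theta)=\ell^\top\mu_\theta$ be its average loss. The two violations are

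$$V_1(\theta)=\|[u_\theta]_-\|_1,\qquad V_2(\theta)=\|(P-B)^\top u_\theta\|_1 .$$

Constraints are sampled from known distributions $q_1$ and $q_2$. Their quality is measured, with $0/0=0$, by

$$C_1=\max_{x,a}\frac{\|\Phi_{(x,a),:}\|}{q_1(x,a)},\qquad C_2=\max_x\frac{\|(P-B)_{:,x}^\top\Phi\|}{q_2(x)} .$$

In our lower bounds, $\mu_0=0$ and every feature is a probability vector. The choices $q_1=\Phi\mathbf 1/d$ and $q_2=(P+B)^\top q_1/2$ then give $C_1\le d$ and $C_2\le 2d$.

### 1.3 Problem Definition

**Assumption A1 (Uniform Mixing).** There is a known $\gamma\in[0,1)$ such that any two rows of $P$ are at $\ell_1$ distance at most $2\gamma$.

This is the fast mixing assumption of Abbasi-Yadkori et al. (2014) with a common constant $\gamma=e^{-1/\tau}$, extended to pairs of rows that belong to the same state. Our lower bounds hold under either version. Remark 3 gives the effect of the extension on the upper bound. Throughout,

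$$K=\frac1{1-\gamma}\in[\tau,\tau+1],\qquad W(v_1,v_2)=(1+\gamma)K\,v_1+K\,v_2 .$$

The next definition is a quantitative form of their expanded efficient large-scale dual ALP problem.

**Definition 1 (Achievable Price).** A function $\Psi:\mathbb R_+^2\to\mathbb R_+$ is *achievable at $\gamma$* if a randomized algorithm, on every instance satisfying A1, returns $\widehat\theta\in\Theta$ with

$$\mathbb E J(\widehat\theta)\le J(\theta)+\Psi(V_1(\theta),V_2(\theta))+\epsilon\qquad\text{for all }\theta\in\Theta .$$

Its running time must be polynomial in $d,S,C_1,C_2,1/\epsilon$ and the bit length of the indices and entries. It may sample and evaluate $q_1,q_2$, and it may read entries of $\Phi,\mu_0,\ell,P,(P-B)^\top\Phi$ and $\mathbf 1^\top\Phi$.

Our hard instances are *restart MDPs*, meaning that $P=\gamma P_0+(1-\gamma)\mathbf 1\nu^\top$ for a kernel $P_0$ and a distribution $\nu$. They satisfy A1. Conditioning on the time since the last restart shows that the average loss of a policy is

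$$\sum_x\nu(x)R(x),\qquad\text{where } R(x)=(1-\gamma)\,\mathbb E_{P_0}\Big[\sum_{t\ge0}\gamma^t\ell(x_t,a_t)\,\Big|\,x_0=x\Big].\tag{1}$$

The lower bounds therefore also apply to normalized discounted loss.

### 1.4 Our Contributions

Our first main result is a dichotomy (Theorem 5 and Corollary 6). Assume NP ≠ RP. For every rational $\gamma\in[0,1)$,

$$H_1v_1+H_2v_2\ \text{ is achievable}\quad\Longleftrightarrow\quad H_1\ge\frac{1+\gamma}{1-\gamma}\ \text{ and }\ H_2\ge\frac1{1-\gamma}.$$

Achievability is the easy direction (Theorem 1). The hardness holds for explicitly given MDPs with three actions, so stronger access to the model does not help. For $H_1$, it holds even when every feature is the stationary distribution of a known policy.

The dichotomy concerns algorithms that return a parameter, and its hard instances have small violations. Our second main result, Theorem 11, removes both restrictions and the complexity assumption when $d$ and $K$ are large. Fix $\delta\in(0,1/7)$ and any $v_1,v_2\ge0$ with $W(v_1,v_2)\le1$. We construct MDPs in which a comparator with exactly these violations has zero loss. A planner that queries losses and rows of $P$ needs $2^{\Omega(\min\{d,\sqrt K\})}$ queries per decision to guarantee loss below $(1-7\delta)W(v_1,v_2)$. The implied constant depends on $\delta$.

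## 2 Related Work

Abbasi-Yadkori et al. (2014) prove that $O(1/\epsilon^4)$ subgradient steps give

$$J(\widehat\theta)\le J(\theta)+\tfrac1\epsilon\big(V_1(\theta)+V_2(\theta)\big)+O(\epsilon),$$

with mixing times hidden in the constants. Abbasi-Yadkori, Bartlett, Chen and Malek (2019) tune the penalty automatically and obtain excess loss $O(\sqrt{V_1+V_2})+O(\epsilon)$ for both average and discounted loss. These results are upper bounds, and they leave open how much of the violation term is necessary.

Banijamali, Abbasi-Yadkori, Ghavamzadeh and Vlassis (2019) take the features to be occupancy measures of base policies, so that $V_2=0$. They obtain excess loss $O(\max\{KV_1,\sqrt{KV_1}\})$. They also prove the closest hardness result that we know: optimizing over state-wise mixtures of base policies is NP-hard. Their reduction, like ours, embeds a quadratic form in the loss of a policy. However, it concerns a different policy class and involves no violation term. Theorem 5 shows that the dual class they use instead is also hard to optimize, and it identifies the best guarantee linear in $V_1$.

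Krishnamurthy, Li and Sekhari (2025) and Li (2026) give exponential lower bounds for policy learning with an exploratory reset distribution. They hide an action sequence and use decoy states to cancel the information obtained from resets. One of Li's constructions repeats the sequence in blocks. Section 5 shares these features. Their reset bounds have a fixed accuracy gap and concern learners that sample trajectories and return a member of the class. We need a gap that matches the upper bound to leading order, against planners that read arbitrary rows while acting.

Section 5 also uses three known devices: random state names (Childs et al., 2003), the hidden shift of a random Boolean function (Gavinsky, Roetteler and Roland, 2011), and the speed of a walk that remembers its direction (Diaconis, Holmes and Neal, 2000). Amortila, Jiang and Szepesvári (2023) study optimal approximation factors for the different problem of off-policy value estimation.

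## 3 A Convex Upper Bound on the Loss

In this section, we show that $W$ is achievable. We use the method of Abbasi-Yadkori et al. (2014) with the surrogate

$$\bar J(\theta)=\ell^\top[u_\theta]_++\gamma K\,V_1(\theta)+\tfrac K2V_2(\theta).$$

This function is convex because $\ell\ge0$. For $(x,a)\sim q_1$ and $x'\sim q_2$, an unbiased estimate of a subgradient is

$$g(\theta)=\frac{\Phi_{(x,a),:}}{q_1(x,a)}\Big(\ell(x,a)\mathbb I\{u_\theta(x,a)\ge0\}-\gamma K\,\mathbb I\{u_\theta(x,a)<0\}\Big)+\frac K2\,\frac{(P-B)_{:,x'}^\top\Phi}{q_2(x')}\,\mathrm{sign}\big((P-B)_{:,x'}^\top\Phi\theta\big).$$

Its norm is at most $G=K(C_1+C_2)$. The algorithm starts at the projection of $0$ onto $\Theta$, takes $T$ projected steps of size $\eta=S/(G\sqrt T)$, and returns the average $\widehat\theta$ of $\theta_1,\dots,\theta_T$.

### 3.1 Analysis

**Theorem 1.** *Under A1, if $T\ge(SG/\epsilon)^2$, then for every $\theta\in\Theta$,*
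$$\mathbb EJ(\widehat\theta)\le J(\theta)+W(V_1(\theta),V_2(\theta))+\epsilon .$$

The proof uses the standard perturbation argument based on the Poisson equation.

**Lemma 2.** *Under A1, every $\theta\in\Theta$ satisfies $\bar J(\theta)-W(V_1(\theta),V_2(\theta))\le J(\theta)\le\bar J(\theta)$.*

*Proof.* We drop $\theta$ from the notation. By A1, $P^\pi$ contracts the span by a factor $\gamma$. Hence there is an $h$ with $J\mathbf 1+h=\ell^\pi+P^\pi h$. It satisfies $\mathrm{sp}(h)\le1+\gamma\,\mathrm{sp}(h)$, so $\mathrm{sp}(h)\le K$.

Let $D=\ell-J\mathbf 1+(P-B)h$. At each state, $\sum_a\pi(a|x)D(x,a)=0$, and so $[u]_+^\top D=0$. Write $[u]_+=u+u^-$ with $u^-\ge0$. Since $\mathbf 1^\top u=1$,

$$J=\ell^\top[u]_++u^\top(P-B)h+(u^-)^\top(D-\ell).$$

The entries of $u^\top(P-B)$ sum to zero, so the second term has absolute value at most $KV_2/2$. By A1,

$$(D-\ell)(x,a)=-\ell^\pi(x)+(P_{(x,a),:}-P^\pi_{x,:})h\in[-1-\gamma K,\ \gamma K]=[-K,\ \gamma K].$$

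Thus the third term lies in $[-KV_1,\gamma KV_1]$, and both inequalities follow. ∎

*Proof of Theorem 1.* Projection onto $\Theta$ is nonexpansive. Therefore $\|\theta_1-\theta\|\le S$ and

$$\mathbb E\|\theta_{t+1}-\theta\|^2\le\mathbb E\|\theta_t-\theta\|^2-2\eta\,\mathbb E[\bar J(\theta_t)-\bar J(\theta)]+\eta^2G^2 .$$

Summing over $t$ and using convexity gives $\mathbb E\bar J(\widehat\theta)\le\bar J(\theta)+SG/\sqrt T$. Now apply Lemma 2 to $\widehat\theta$ and to $\theta$. ∎

**Remark 3.** Suppose that A1 is imposed only on rows of distinct states. We still have $\mathrm{sp}(h)\le K$, and the entries of $D-\ell$ lie in $[-1-K,K]$. Replacing $\gamma K$ by $K$ in the surrogate gives the price $W+2v_1$.

## 4 A Reduction from Label Cover

Lemma 2 confines the loss to an interval of length $W$. For a matching lower bound, a comparator must lie at the bottom of its interval while no policy that we can find does much better than the top.

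We exploit the normalization in the definition of $\pi_\theta$. Changing the total weight of a state from $1$ to $1+\xi$ turns an action probability $g$ into about $g-g\xi$. Both $g$ and $\xi$ are affine in $\theta$, and their product can test whether two labels agree.

A Label Cover instance is a bipartite multigraph with edge set $E$ and a map $\sigma_e:[k]\to[k]$ for each edge. A labeling $\Lambda$ satisfies $e=(i,j)$ if $\sigma_e(\Lambda(i))=\Lambda(j)$.

**Theorem 4 (Arora et al., 1998; Raz, 1998).** *For every $\delta>0$ there is a $k\ge2$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction of them.*

Fix rationals $\gamma\in[0,1)$ and $\delta\in(0,1/3)$, and take $k$ from Theorem 4. Let $p=1/(2+144k)$ and $W_0=\delta p/(2k^2)$. Given rational $v_1,v_2\ge0$ with $0<W=W(v_1,v_2)\le W_0$, set

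$$\beta=\frac{2v_1}{2v_1+v_2},\qquad \zeta=\frac{Kk}{p}\Big(v_1+\frac{v_2}2\Big),\qquad \kappa=1-\beta+\gamma\beta\in[0,1].$$

Then

$$v_1=(1-\gamma)\beta\frac{\zeta p}k,\qquad v_2=2(1-\gamma)(1-\beta)\frac{\zeta p}k,\qquad W=(1+\kappa)\frac{\zeta p}k,\qquad 2k\zeta\le\delta.\tag{2}$$

**The MDP.** Add an isolated vertex $o$ to the graph, and let $n$ be the resulting number of vertices. Let $\Omega=E\times[k]$. For each $\omega=(e,c)\in\Omega$ with $e=(i,j)$, create a *pair* of states $x_\omega^+,x_\omega^-$ and three *guard* states $y_\omega^i,y_\omega^j,y_\omega^o$. There are also two sinks, $\bot_0$ and $\bot_1$.

Under $P_0$, the sink $\bot_a$ is absorbing and has loss $a$. At all other states, action $a\in\{0,1\}$ has loss $a$ and leads to $\bot_a$. At $x^+_\omega$, action 2 has loss 0 and leads to $x_\omega^-$. Elsewhere, action 2 is a copy of action 0. Figure 1 gives the restart distribution.

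**The features.** Let $\mathcal D$ be the set of real arrays $\alpha$ with $\sum_{c\in[k]}\alpha_z(c)=1$ for every vertex $z$. Let $\mathcal D_+$ be the set of nonnegative arrays in $\mathcal D$. For $\alpha\in\mathcal D$ and $\omega=(e,c)$ with $e=(i,j)$, define

$$f=\sum_{c':\,\sigma_e(c')=c}\alpha_i(c'),\qquad g=(1-\delta)\alpha_j(c),\qquad \xi=\zeta\big(f-2k\,\alpha_o(1)\big).$$

| State $x$ | $\lvert\Omega\rvert\,\nu(x)$ | $w(x,0)$ | $w(x,1)$ | $w(x,2)$ |
|---|---|---|---|---|
| $x_\omega^+$ | $p$ | $1+\xi-g$ | $g$ | $-\beta\xi$ |
| $x_\omega^-$ | $p$ | $g$ | $1-\kappa\xi-g$ | $0$ |
| $y_\omega^z$ | $48kp$ | $1-\alpha_z(c)/2$ | $\alpha_z(c)/2$ | $0$ |

*Figure 1: Restart probabilities and action weights. The sinks have restart probability zero.*

Define a vector $u^\alpha$, affine in $\alpha$, by

$$u^\alpha(x,a)=(1-\gamma)\nu(x)w(x,a)\ \text{ away from the sinks},\qquad u^\alpha(\bot_a,0)=\gamma\sum_x\nu(x)w(x,a).$$

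Its remaining entries are zero.

Let $\alpha^{z,c}$ be uniform at every vertex except $z$, where it is the average of the uniform distribution and the point mass at $c$. The $d=nk$ features are the vectors $u^{\alpha^{z,c}}$. We take $\mu_0=0$ and $S=2\sqrt d$.

### 4.1 Analysis

We state the hardness theorem and its consequence first. The proof then uses two lemmas. Lemma 7 computes the violations and losses on $\mathcal D_+$, and Lemma 8 shows that leaving $\mathcal D_+$ never helps.

**Theorem 5.** *Fix $\gamma,\delta,v_1,v_2$ as above, and let $\lambda=74p-\delta W$. Given an explicit three-action restart MDP, features that are probability vectors, and $S=2\sqrt d$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\theta\in\Theta$ has $V_1(\theta)=v_1$, $V_2(\theta)=v_2$ and $J(\theta)\le\lambda-(1-3\delta)W$.*
- *No: every $\theta$ with $\mathbf 1^\top u_\theta=1$, whatever its norm and violations, has $J(\theta)\ge\lambda$.*

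*If $v_2=0$, this remains true when every feature is the stationary distribution of a policy.*

**Corollary 6.** *Assume NP ≠ RP, and let $\gamma\in[0,1)$ be rational. Every achievable $\Psi$ satisfies $\liminf\Psi(v)/W(v)\ge1$ as $v\to0$ through nonzero rational points. The function $H_1v_1+H_2v_2$ is achievable if and only if $H_1\ge(1+\gamma)K$ and $H_2\ge K$.*

Write $J(\alpha)$ for the average loss of the policy proportional to $[u^\alpha]_+$, and $\mathbb E_\omega$ for the uniform average over $\Omega$. The function $R$ in (1) equals $\pi(1|x)$ at the guards and at $x_\omega^-$, while

$$R(x_\omega^+)=\pi(1|x_\omega^+)+\gamma\,\pi(2|x_\omega^+)R(x_\omega^-).$$

Let $R_\omega=R(x_\omega^+)+R(x_\omega^-)$.

**Lemma 7.** *Let $\alpha\in\mathcal D_+$. Then $\mathbf 1^\top u^\alpha=1$ and*

$$V_1=(1-\gamma)p\beta\,\mathbb E_\omega[\xi]_+,\qquad V_2=2(1-\gamma)p(1-\beta)\,\mathbb E_\omega|\xi|,\qquad J(\alpha)=72p+p\,\mathbb E_\omega R_\omega .$$

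*If $\xi<0$, then $R_\omega\ge1$. If $\xi\ge0$, then*

$$1-\frac{(1+\kappa)g\xi}{1-\delta}\le R_\omega\le1-\frac{(1+\kappa)g\xi}{1+\delta}.\tag{3}$$

*Proof.* The total mass is $\sum_x\nu(x)\big(w(x,0)+w(x,1)+(1-\gamma)w(x,2)\big)$. The bracket equals 1 at a guard. Its sum over a pair is $2+\xi(1-(1-\gamma)\beta-\kappa)=2$. Hence the total mass is 1.

By (2), $|\xi|\le\delta$. Also $0\le g\le1-\delta$. The only weight that can be negative is therefore $-\beta\xi$, which gives the formula for $V_1$.

The residual at a state is its inflow minus its mass. It vanishes at the guards. At $\bot_a$, the inflow is

$$\gamma\Big(u^\alpha(\bot_a,0)+(1-\gamma)\sum_x\nu(x)w(x,a)\Big)=u^\alpha(\bot_a,0),$$

so the residual vanishes there too. In units of $(1-\gamma)p/|\Omega|$, the residuals at $x_\omega^+$ and $x_\omega^-$ are

$$1-(1+\xi-\beta\xi)=-(1-\beta)\xi\qquad\text{and}\qquad(1-\gamma\beta\xi)-(1-\kappa\xi)=(1-\beta)\xi .$$

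This gives the formula for $V_2$.

Each of the three kinds of guard contributes $48kp/(2k)=24p$ to (1), which gives the formula for $J(\alpha)$.

Finally, $R(x_\omega^-)=1-g/(1-\kappa\xi)$. If $\xi<0$, this is at least $1-g$. In that case the positive weights at $x_\omega^+$ sum to $1+(1-\beta)\xi\le1$, so $R(x_\omega^+)\ge g$ and $R_\omega\ge1$. If $\xi\ge0$, action 2 is not played, and

$$R_\omega=\frac g{1+\xi}+1-\frac g{1-\kappa\xi}=1-\frac{(1+\kappa)g\xi}{(1+\xi)(1-\kappa\xi)} .$$

The last denominator lies in $[1-\delta,1+\delta]$. ∎

An algorithm is not charged for the violations of its own output, so we must also control arrays with negative entries. This is the purpose of the guards.

**Lemma 8.** *For every $\alpha\in\mathcal D$ there is an $\bar\alpha\in\mathcal D_+$ with $J(\alpha)\ge J(\bar\alpha)$.*

*Proof.* Let $N_z=\|[\alpha_z]_-\|_1$ and $\bar\alpha_z=[\alpha_z]_+/(1+N_z)$. Then $\bar\alpha\in\mathcal D_+$ and $\|\alpha_z-\bar\alpha_z\|_1=2N_z$. Fix an edge $e=(i,j)$ and let $N=N_i+N_j+N_o$. We compare the contributions of this edge's states to (1) under $\alpha$ and $\bar\alpha$, in units of $p/|\Omega|$.

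Under $\alpha$, we have $R(y_\omega^z)=\min\{1,[\alpha_z(c)]_+/2\}$. The sum over $c$ is at least $\frac12+\frac12\min\{1,N_z\}$, whereas under $\bar\alpha$ it equals $\frac12$. Passing from $\bar\alpha$ to $\alpha$ thus raises the contribution of the guards by at least $24k\min\{1,N\}$.

Now consider one pair, and mark the quantities for $\bar\alpha$ with a bar. Since $2k\zeta\le1$, we have $|g-\bar g|+|\xi-\bar\xi|\le2N$. At either state of the pair, the weight vectors therefore satisfy $\|w-\bar w\|_1\le4N$. They also satisfy $\|[\bar w]_+\|_1\ge1-\delta\ge1/2$. The total variation distance between the two action distributions is at most

$$\frac{\|[w]_+-[\bar w]_+\|_1}{\|[\bar w]_+\|_1}\le8N .$$

This includes the case $[w]_+=0$, in which the ratio is 1.

It follows that $R(x_\omega^-)$ changes by at most $8N$ and $R(x_\omega^+)$ by at most $16N$. Both lie in $[0,1]$. The contribution of the edge's $k$ pairs thus falls by at most $24k\min\{1,N\}$. Summing over the edges proves the lemma. ∎

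*Proof of Theorem 5.* The construction takes polynomial time. Each $\alpha^{z,c}$ has $\alpha_o(1)\ge1/(2k)$, so it has $\xi\le0$ for all $\omega$. By Lemma 7, the features are probability vectors. If $v_2=0$, then $\beta=1$ and their residuals vanish, so they are stationary distributions.

If $\mathbf 1^\top u_\theta=1$, then $\mathbf 1^\top\theta=1$. Hence $u_\theta=u^\alpha$ for $\alpha=\sum_{z,c}\theta_{z,c}\alpha^{z,c}\in\mathcal D$.

Suppose that $\Lambda$ satisfies every edge. Set $\Lambda(o)=2$ and

$$\theta_{z,c}=2\,\mathbb I\{c=\Lambda(z)\}-\frac{2n-1}d .$$

These entries sum to 1 and have absolute value at most 2, so $\theta\in\Theta$. The corresponding $\alpha_z$ is the point mass at $\Lambda(z)$. For each edge $(i,j)$, we have $(g,\xi)=(1-\delta,\zeta)$ when $c=\Lambda(j)$, and $(g,\xi)=(0,0)$ otherwise. Lemma 7 and (2) give $V_1=v_1$, $V_2=v_2$ and

$$J(\theta)\le74p-\frac{1-\delta}{1+\delta}W\le74p-(1-2\delta)W=\lambda-(1-3\delta)W .$$

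Suppose instead that every labeling satisfies at most a $\delta$ fraction of the edges. By Lemma 8, it suffices to consider $\alpha\in\mathcal D_+$. There $\xi\le\zeta f$, so Lemma 7 gives $R_\omega\ge1-(1+\kappa)\zeta f\alpha_j(c)$ for either sign of $\xi$.

Label each vertex $z$ independently according to $\alpha_z$. The expected fraction of satisfied edges is $k\,\mathbb E_\omega[f\alpha_j(c)]$, so this quantity is at most $\delta$. Therefore

$$J(\alpha)\ge74p-\delta(1+\kappa)\zeta p/k=\lambda .\qquad∎$$

*Proof of Corollary 6.* If the lower limit is less than 1, there are a rational $\delta\in(0,1/5)$ and a rational $v$ with $0<W(v)\le W_0$ and $\Psi(v)\le(1-5\delta)W(v)$. Run the algorithm on the instances of Theorem 5 with the constant accuracy $\epsilon=\delta W$. This takes polynomial time, because $S$, $C_1$ and $C_2$ are at most $2d$.

In the Yes case, $\mathbb EJ(\widehat\theta)\le\lambda-\delta W$. Since $0<\lambda\le1$, Markov's inequality gives $J(\widehat\theta)<\lambda$ with probability at least $\delta W$. In the No case, this never happens. We can compute $J(\widehat\theta)$ exactly from (1), so repetition gives NP = RP.

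For a linear price, necessity follows by letting $v\to0$ along each axis. Sufficiency is Theorem 1. ∎

**Remark 9.** One might suspect that the factor $K$ only converts a residual into a distance, and that it would disappear if we charged for $\|u_\theta-\mu_\theta\|_1$ directly. It does not.

Take $v_1=0$, so that $W=Kv_2$. For the Yes comparator, $u_\theta-\mu_\theta$ has $\ell_1$ norm $v_2$ away from the sinks. Both vectors have total mass $\gamma$ on the sinks, and $u_\theta$ exceeds $\mu_\theta$ at $\bot_1$ by

$$\frac{\gamma\zeta p}k\Big(\frac{2(1-\delta)}{1-\zeta^2}-1\Big)\in[0,\gamma p].$$

Move this amount from $(\bot_1,0)$ to $(\bot_0,0)$ in every feature. Each feature had mass at least $72\gamma p$ at $\bot_1$, so it remains a probability vector. No loss $J(\theta)$ changes, and the comparator now has $\|u_\theta-\mu_\theta\|_1=v_2$. The argument for Corollary 6 then shows that the coefficient of this distance must also be at least $K$, unless NP = RP.

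## 5 Hiding an Optimal Policy

In this section, the planner may use any policy and unlimited computation. A *$Q$-query planner* knows $\Phi$, $P^\top\Phi$ and $\ell^\top\Phi$. Given a state and a random seed shared by all calls, it makes at most $Q$ queries and returns a distribution over actions. A query reveals an entry of $\ell$ or an entire row of $P$, at any state. Each seed defines a stationary policy.

This model includes planners that use a generative model. It also includes every algorithm that computes a parameter $\widehat\theta$ with $Q$ queries, since each call can recompute $\widehat\theta$ from the seed.

Our construction moves a particle around a cycle. A secret sequence of actions preserves its velocity, and every other sequence randomizes the velocity. The secret therefore carries the particle to the opposite side of the cycle, while other choices leave it near its starting point. The features reveal nothing, because every action preserves the uniform distribution.

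Fix $\delta\in(0,1/7)$, an integer $m\ge2$, and $v_1,v_2\ge0$ with $W=W(v_1,v_2)\le1$. Let

$$M=\lceil2m/\delta^2\rceil,\qquad L=Mm,\qquad Y=\{0,\dots,M-1\}\subset\mathbb Z_{2M},\qquad \rho=K(2\gamma v_1+v_2).$$

Note that $\gamma W\le\rho\le W\le1$.

**The MDP.** There are layers $0,\dots,L$. Each contains one state for every tuple $(z,r,y,b)$, which consists of a key $z\in[4^m]$, a register $r\in\{\pm1\}^L$, a position $y\in\mathbb Z_{2M}$ and a velocity $b\in\{\pm1\}$. The actions are $\pm1$. The $L$ steps between layers form $M$ consecutive *stages* of length $m$.

Draw a secret $s\in\{\pm1\}^m$ and functions $F_1,\dots,F_M:[4^m]\times\{\pm1\}^L\to\{\pm1\}$ uniformly and independently. Let $s^{(j)}\in\{\pm1\}^L$ equal $s$ on the coordinates of stage $j$ and 1 elsewhere. Write $\odot$ for the coordinatewise product. Figure 2 defines $P_0$ between layers.

> **Step $t$ of stage $j=\lceil t/m\rceil$, from layer $t-1$ to layer $t$, under action $a$:**
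>
> 1. If $t$ opens the stage, set $b\leftarrow b\,F_j(z,r)$.
> 2. Set $r_t\leftarrow a\,r_t$.
> 3. If $t$ closes the stage, set $b\leftarrow b\,F_j(z,r\odot s^{(j)})$, and then $y\leftarrow y+b$.

*Figure 2: The transitions between layers. For each action, each step is a bijection.*

The states of layer $L$ are absorbing under $P_0$ and have loss $\mathbb I\{y\in Y\}$. All other losses are zero.

Let $\mathcal Y_{+1}$ and $\mathcal Y_{-1}$ be the halves of layer 0 with $y\in Y$ and $y\notin Y$, respectively. We add an absorbing state $x_{\rm idle}$. We also add a state $x_{\rm aux}$, at which action $a$ leads to a uniform state of $\mathcal Y_a$. The restart distribution puts mass $\rho$ uniformly on $\mathcal Y_{+1}$ and mass $1-\rho$ on $x_{\rm idle}$.

Call $\mathcal Y_{+1}$, $\mathcal Y_{-1}$ and the layers $1,\dots,L$ *blocks*. Within each block, we assign names to the states by an independent, uniformly random bijection. The planner knows the block of each name, but it does not see the tuple.

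**The features.** The feature $\varphi_0$ has mass $1-\rho$ on $x_{\rm idle}$, mass $\rho(1-\gamma)\gamma^t$ on layer $t<L$, and mass $\rho\gamma^L$ on layer $L$. Each of these masses is spread uniformly over states and actions.

For $i\in[m]$, the feature $\varphi_i$ is the same, except that it uses only action $+1$ at the $i$th step of every stage. Two more features, $\psi_{+1}$ and $\psi_{-1}$, are the point masses at $(x_{\rm aux},+1)$ and $(x_{\rm aux},-1)$. Thus $d=m+3$. We take $\mu_0=0$ and $S=2d$.

Because each step is a bijection, $\Phi$, $P^\top\Phi$ and $\ell^\top\Phi$ do not depend on $s$, the functions $F_j$, or the naming.

### 5.1 Analysis

The planner can learn about the hidden data only through two kinds of *probe*. A transition probe gives the name of the $P_0$-successor of a chosen name in a layer $t<L$ under a chosen action. A loss probe gives the loss of a chosen name in layer $L$. Every query can be answered with at most one probe.

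**Lemma 10.** *An algorithm receives the name of a uniformly random state of $\mathcal Y_{+1}$ and makes at most $N\le\delta2^m$ probes. Say that it succeeds if it probes the transitions along a path from this state to layer $L$, and a loss probe at the end of the path returns 0. It succeeds with probability at most $6\delta$.*

*Proof.* We define an ideal experiment, couple it to the real one, and then bound the probability of success in it. We may assume that no probe is repeated.

*The ideal experiment.* Maintain a forest of named nodes. The initial name is a root, and so is every name that is probed before it has been seen. Each root receives an independent uniform tuple from its block.

A transition probe creates a child with a uniformly random unused name in the next layer. The child inherits its parent's position, plus a fresh uniform sign if the step closes a stage. Loss probes are answered from the positions. Draw $s$ independently of all this.

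Call the run *bad* if two roots have the same key, or if the actions on some path through a complete stage spell $s$. The answers do not depend on the keys or on $s$. There are at most $N+1$ roots and at most $N$ paths through complete stages. The run is therefore bad with probability at most

$$N^24^{-m}+N2^{-m}\le2\delta .$$

*The coupling.* In the real experiment, reveal the naming and the values of the $F_j$ only when they are needed. We show that the two experiments can be made to agree until the run becomes bad.

The tuple of a new root is uniform among the unassigned tuples of its block. Generate it by taking the ideal draw and redrawing if that tuple is already assigned. Transitions preserve keys, so no redraw is needed when the key is new.

As long as the roots have distinct keys, different trees contain different states. Within a tree, the register records the actions taken from the root, so distinct nodes of a layer have distinct registers. A new child is therefore a state that has not yet been named, and its name is uniform among the unused names.

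It remains to check the positions. Suppose that a new child $x'$, with key $z$ and register $r'$, closes stage $j$. Its velocity contains the factor $F_j(z,r'\odot s^{(j)})$. No earlier closing step used this argument, because the pairs $(z,r')$ are distinct.

If an opening step used the argument, that step started from a node $x$ of the same tree, in layer $(j-1)m$, with register $r'\odot s^{(j)}$. The registers of $x$ and $x'$ agree on the first $(j-1)m$ coordinates, so $x$ is an ancestor of $x'$. The actions between them then spell $s$, and the run is bad.

Otherwise the factor is a fresh uniform sign. The new velocity is then also a fresh uniform sign, and we couple it to the sign in the ideal experiment.

*Success in the ideal experiment.* Consider a modified run in which every loss probe in the tree of the initial name is answered with 1. The shape of this tree is then independent of its initial position and its signs. The modified run agrees with the ideal run until the first answer 0 in this tree. Success in the ideal run therefore requires the modified tree to contain a node of layer $L$ whose position is outside $Y$.

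The initial position is at distance less than $\delta M$ from the complement of $Y$ with probability at most $2\delta$. The tree has at most $N$ nodes in layer $L$, and each is displaced by a sum of $M$ independent signs. By Hoeffding's inequality, the probability that some displacement has absolute value at least $\delta M$ is at most

$$2Ne^{-\delta^2M/2}\le2Ne^{-m}\le2\delta .$$

Adding these two probabilities to the probability of a bad run gives $6\delta$. ∎

We can now prove the unconditional lower bound.

**Theorem 11.** *Let $\delta\in(0,1/7)$, let $m\ge2$ be an integer, and suppose that*

$$K\ge\frac{3m^2}{\delta^3},\qquad 1\le Q\le\frac{\delta^3\,2^m}{6m^2}.$$

*Let $v_1,v_2\ge0$ satisfy $W(v_1,v_2)\le1$. For every $Q$-query planner there is a two-action restart MDP, with $d=m+3$ features that are probability vectors and $S=2d$, such that:*

1. *some $\theta\in\Theta$ has $V_1(\theta)=v_1$, $V_2(\theta)=v_2$ and $J(\theta)=0$;*
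2. *the expected average loss of the planner is at least $(1-7\delta)W(v_1,v_2)$.*

*Proof.* For every draw of the instance, consider

$$u_\theta=\varphi_0+\sum_{i=1}^ms_i(\varphi_i-\varphi_0)+v_1(\psi_{-1}-\psi_{+1}).$$

The coefficients sum to 1 and have $\ell_1$ norm at most $2m+3$, so $\theta\in\Theta$. At the $i$th step of each stage, $u_\theta$ puts all its mass on action $s_i$. The only entry that can be negative is the one at $(x_{\rm aux},+1)$, so $V_1(\theta)=v_1$.

Since the steps are bijections, the residual vanishes on layers $1,\dots,L$. It also vanishes at $x_{\rm idle}$ and $x_{\rm aux}$. On $\mathcal Y_a$ it is constant, with total

$$a\big((1-\gamma)\rho/2-\gamma v_1\big)=a\,v_2/2 .$$

Hence $V_2(\theta)=v_2$.

Under $\pi_\theta$, the two factors $F_j$ in each stage cancel. The position therefore moves by $\pm M$ in total, which maps $Y$ to its complement. Thus $J(\theta)=0$, and the first claim holds.

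By (1), the average loss of any stationary policy is $\rho\gamma^L$ times the probability that its $P_0$-path from a uniform state of $\mathcal Y_{+1}$ ends with $y\in Y$. We can run the planner along such a path and read the final loss with at most $L(Q+1)+1\le2Q(L+1)$ probes. Since $L+1\le3m^2/\delta^2$, this number is at most $\delta2^m$, and Lemma 10 applies.

Averaged over the instance and the seed, the planner's loss is therefore at least

$$\rho\gamma^L(1-6\delta)\ge\gamma^{L+1}(1-6\delta)W\ge\Big(1-\frac{L+1}K\Big)(1-6\delta)W\ge(1-7\delta)W .$$

Some instance attains at least this average. ∎

For given large $d$ and $K$, take $m=\min\{d-3,\lfloor\sqrt{\delta^3K/3}\rfloor\}$ and repeat features if necessary. For fixed $\delta$, this gives the bound of $2^{\Omega(\min\{d,\sqrt K\})}$ queries. On the same instances, Theorem 1 reaches loss $W+\epsilon$ in $O(d^4K^2/\epsilon^2)$ steps.

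The two lower bounds cover complementary regimes. For a fixed discount factor, accuracy and number of actions, sparse sampling (Kearns, Mansour and Ng, 2002) is near-optimal at a cost independent of $d$ and $X$. A lower bound against all two-action planners must therefore let $K$ grow, as Theorem 11 does. Theorem 5 holds at fixed $K$ because the output is required to lie in the class.

## 6 Conclusions

Under uniform mixing with rational $\gamma$, and assuming NP ≠ RP, the optimal linear price of constraint violation in the dual ALP is exactly $\frac{1+\gamma}{1-\gamma}V_1+\frac1{1-\gamma}V_2$. For large $d$ and $K$, the same price is optimal to leading order for arbitrary planners with $2^{o(\min\{d,\sqrt K\})}$ loss and row queries, up to the point where the guarantee becomes vacuous.

We do not know whether $\sqrt K$ is the right exponent, or whether Theorem 11 extends to planners that can also list the predecessors of a state. It would also be useful to find structural conditions, for instance in queueing networks, under which a lower price is achievable.
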